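# Exact risk limits of weight-relaxed model averaging for generalized linear models with many Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality theorems for model averaging show that data-driven weights do as well as the best weights. They do not say how good the best weighted average is. We determine this for generalized linear models with independent Gaussian predictors and Gaussian random coefficients, under squared error for the natural parameter, when the number $p$ of predictors is proportional to the sample size. Suppose that $M$ candidate models, each with at most $p_*=o(p)$ predictors, are specified in advance. They may be fitted by any method and combined with any fixed real weights. If $(p/p_*)^t\ll M\ll(p/p_*)^{t+1}$ and $p_*\ge t$, the smallest attainable risk converges to a constant $R_t$ given by an explicit recursion. These constants decrease strictly to the Bayes risk, which therefore cannot be reached with a number of candidates polynomial in $p/p_*$. For linear and logistic regression with maximum likelihood candidates, we also answer, in this setting, two questions of Ando and Li about weight constraints. Convex weights do no better than the null model. Nonnegative weights on $o(p)$ candidates cannot improve on $R_1$, even after screening by marginal scores. On suitable overlapping candidates, negative weights reach $R_2<R_1$.

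*Key words and phrases.* High-dimensional regression, model averaging, negative weights, oracle risk, state evolution.

## 1. Introduction

Model averaging fits several working models and combines their predictions. Much of its theory concerns the choice of weights; see Hansen (2007), Hansen and Racine (2012) and Zhang et al. (2016). For high-dimensional data, Ando and Li (2014, 2017) proposed to sort the predictors by marginal association and to cut them into small disjoint groups. The fitted groups receive weights in $[0,1]$ that need not sum to one, so that many weak signals can accumulate. Recent high-dimensional procedures include those of Wan, Fang and Jiang (2025) and Yu, Li and Zhang (2026).

The guarantees in this literature are mostly relative: the selected weights nearly attain the risk of the best weights for the given candidates. Much less is known about the size of that oracle risk. Ando and Li (2017) ended by asking whether the sum-to-one constraint has to be dropped asymptotically, and whether negative weights bring a further gain. Their analysis of these questions covered orthogonal or nested linear candidates. Peng and Yang (2022) and Cui and Yang (2026) compared the averaging and selection oracles for least squares fits with convex weights. The latter authors also studied how much gain survives when the number and the size of the candidates are limited.

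In this paper, we compute the best risk over all weights, all fitting methods and all prespecified lists of $M$ small candidates. We assume independent Gaussian predictors, Gaussian random coefficients and $p/n\to\gamma\in(0,\infty)$, and we use squared error loss. Theorem 1 shows that the answer is a staircase. The risk drops when $M$ passes an integer power of $p/p_*$, where $p_*$ is the candidate size, and it is constant in between. The height of every step is found exactly, for a class of families that includes the normal, binomial and Poisson. Theorem 2 shows that the steps converge to the Bayes risk.

For linear and logistic regression, we then place maximum likelihood averaging on this staircase. With $o(p)$ small candidates, marginal screening followed by nonnegative weighting cannot pass the first step (Theorem 3). Negative weights do not pass it either when the groups are disjoint. With about $2(p/p_*)^2$ overlapping candidates, and $p/p_*$ growing slowly, they reach the second step (Theorem 4).

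The closest earlier risk calculations concern ensembles of particular fits whose dimension is proportional to $p$. LeJeune, Javadi and Baraniuk (2020) showed that least squares ensembles with a tuned feature fraction attain the optimal ridge risk, and that inflating the average helps when the fraction is too small. See also Loureiro et al. (2022), Ando and Komaki (2023) and Ruben and Pehlevan (2023). These results give no lower bound for other fitting methods.

A second related line of work concerns approximate message passing [Rangan (2011)]. Its state evolution describes the Bayes risk [Barbier et al. (2019)] and bounds the error of first-order algorithms [Celentano, Montanari and Wu (2020)]. In rank-one matrix estimation, its fixed point also bounds the error of low-degree polynomials [Montanari and Wein (2022), Fu et al. (2026)]. Our candidates need not be polynomials or outputs of first-order algorithms, and our recursion differs from state evolution in general.

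We borrow three ideas. The first is the use of statistics indexed by trees [Montanari and Wein (2022), Jones and Pesenti (2024)]. The second is to prove a lower bound by exhibiting a dual certificate [Sohn and Wein (2025)]. The third is the use of higher-order and prior scores in information inequalities [Bhattacharyya (1946), Van Trees (1968)]. The main difficulty is that unrestricted weights can magnify any error made for a single candidate. We therefore construct statistics that are *exactly* orthogonal to every function of every candidate's data, and show that there are enough of them to give the sharp bound.

Section 2 introduces the model and the risk levels. Section 3 establishes the staircase. Section 4 studies the sign of the weights, and Section 5 concludes. The Appendix contains the remaining proofs.

*Notation.* We write $|\cdot|$ for the Euclidean norm of a vector or an array. The matrix $X_S$ consists of the columns of $X$ in $S$. Vectors indexed by $S$ are padded with zeros when needed. Constants $C$ do not depend on $n$ and may change from line to line.

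## 2. The oracle risk and a sequence of risk levels

Consider the natural exponential family $f(y|\eta)=\exp\{y\eta-b(\eta)+c(y)\}$. We make the following assumptions.

(E1) The natural parameter space is $\mathbb R$, $b''>0$, and each derivative of $b$ is bounded by $Ce^{C|\eta|}$ for some $C$.

(E2) Given $\beta$, the pairs $(x_i,y_i)$, $i=1,\dots,n$, are independent, with $x_i\sim N(0,I_p)$ and $y_i\mid x_i\sim f(\cdot|x_i'\beta)$.

(E3) $\beta\sim N(0,s^2I_p/p)$ for a fixed $s>0$, and $p/n\to\gamma\in(0,\infty)$.

Assumption (E3) describes many weak signals, and it allows $p>n$. The loss of $\hat\beta$ is $|\hat\beta-\beta|^2$, the mean squared error of the natural parameter at a new design point. The risk is the expected loss over $\beta$ and the data $(X,\mathbf y)$.

A candidate list is a collection $\mathcal S=(S_1,\dots,S_M)$ of subsets of $\{1,\dots,p\}$. It is nonrandom until Section 4. A model average has the form

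$$\hat\beta=\sum_{k=1}^M w_k\hat\beta_k,\tag{2.1}$$

where $w_k\in\mathbb R$ and $\hat\beta_k$ is any square-integrable function of $(X_{S_k},\mathbf y)$ that vanishes outside $S_k$. A weight that depends only on $(X_{S_k},\mathbf y)$ can be absorbed into $\hat\beta_k$. Let $\zeta_n(\mathcal S)$ be the infimum of the risk over all estimators (2.1).

Let $\kappa_t$ be the proportion of the $t$-element sets of predictors that are contained in some candidate. If $|S_k|\le p_*$ for all $k$, then

$$\kappa_t\le M(p_*/p)^t.\tag{2.2}$$

We now define the risk levels. Put $R_0=s^2$. Given $R_0>\dots>R_{t-1}>0$, take independent centered normal variables $\xi_1,\dots,\xi_{t-1},\bar\xi_t$ with

$$\operatorname{Var}\xi_i=R_{i-1}-R_i,\qquad \operatorname{Var}\bar\xi_t=R_{t-1}.$$

Let $\eta$ be their sum, draw $y\sim f(\cdot|\eta)$, and write $e=y-b'(\eta)$ for the score. Let $\mathcal P_t$ be the closed span in $L^2$ of the functions

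$$h(y)\,\xi_1^{a_1}\cdots\xi_{t-1}^{a_{t-1}},\qquad h\text{ bounded},\quad \sum_i i\,a_i\le t-1.$$

With $F_t$ the orthogonal projection of $e$ on $\mathcal P_t$, set

$$I_t=EF_t^2,\qquad \frac1{R_t}=\frac1{s^2}+\frac{I_t}{\gamma}.\tag{2.3}$$

**Lemma 1.** *The recursion is well defined, and $R_t$ decreases strictly to a limit $R_\infty>0$.*

**Remark 1.** For the normal family with unit variance and for the logistic family, put

$$\tilde y=\frac{y-b'(0)}{Eb''(\eta)},\qquad \sigma^2=E\tilde y^2-s^2.$$

The projection $F_t$ is linear in $(\tilde y,\xi_1,\dots,\xi_{t-1})$ for every $t$ in the normal case. The same holds for $t\le2$ in the logistic case, because $e$ is odd under a joint change of sign of $\tilde y$ and the normal variables. We have $Ee\tilde y=1$, $Ee\xi_i=0$ and $E\tilde y\xi_i=\operatorname{Var}\xi_i$. In these cases, therefore,

$$F_t=\frac{\tilde y-\xi_1-\dots-\xi_{t-1}}{\sigma^2+R_{t-1}},\qquad \frac1{R_t}=\frac1{s^2}+\frac1{\gamma(\sigma^2+R_{t-1})}.\tag{2.4}$$

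For example, the normal family with $s^2=40$ and $\gamma=1$ has $R_1\approx20.2$, $R_2\approx13.9$, $R_3\approx10.8$ and $R_\infty\approx5.8$.

**Remark 2.** Replacing $\mathcal P_t$ by all functions of $(y,\xi_1,\dots,\xi_{t-1})$ would give the state evolution of Bayes approximate message passing. For logistic regression, the two recursions already differ at $t=2$, since $E(e|y,\xi_1)$ is bounded and $F_2$ is not.

## 3. The best possible risk of model averaging

### 3.1. Main results

**Theorem 1.** *Assume (E1)–(E3) and fix an integer $t\ge0$.*

(i) *If $\kappa_{t+1}\to0$, then $\liminf\zeta_n(\mathcal S)\ge R_t$.*

(ii) *If $\kappa_t=1$, then $\limsup\zeta_n(\mathcal S)\le R_t$.*

**Theorem 2.** *Under (E1)–(E3), the Bayes risk converges to $R_\infty$.*

**Corollary.** *Assume (E1)–(E3) and $p_*=o(p)$. Let $\zeta_n(M,p_*)$ be the minimum of $\zeta_n(\mathcal S)$ over lists of at most $M$ candidates, each of size at most $p_*$.*

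(i) *If $p_*\ge t$, $M(p_*/p)^t\to\infty$ and $M(p_*/p)^{t+1}\to0$, then $\zeta_n(M,p_*)\to R_t$.*

(ii) *$\zeta_n(M,p_*)\to R_\infty$ if and only if $p_*\to\infty$ and $\log M/\log(p/p_*)\to\infty$.*

*Proof.* For $1\le t\le p_*$, divide the predictors into at most $3tp/p_*$ blocks of size at most $p_*/t$. The unions of $t$ blocks form a list with $\kappa_t=1$ and at most $(3tp/p_*)^t$ members. With (2.2) and Theorems 1 and 2, this proves (i) and the sufficiency in (ii). If either condition in (ii) fails, there are a fixed $t$ and a subsequence along which $\kappa_{t+1}\to0$ for all admissible lists. The lower limit of the risk along it is at least $R_t>R_\infty$. □

**Remark 3.** For the list of all $t$-element sets, Theorem 1 says that $R_t$ is the exact limiting error of the best estimator of coordinate degree $t$ in the columns of $X$; see Kunisky (2024) for this notion. The description of the Bayes risk by a fixed point is due to Barbier et al. (2019). The new content of Theorem 2 is that the levels (2.3) reach it.

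### 3.2. Tree statistics

Let $\mathcal A$ be the class of functions $\psi(y,\eta)$ that are smooth in $\eta$ and whose $\eta$-derivatives of each order, including zero, are bounded by $C(1+|y|)^Ce^{C|\eta|}$. The operator $D\psi=\partial_\eta\psi+e\psi$ maps $\mathcal A$ into itself, and $\partial_\eta(\psi f)=(D\psi)f$.

Let $\phi$ be the standard normal density and $q(x,y)=\phi(x)f(y|x'\beta)$. For vectors $u_1,\dots,u_d$, define

$$Z[\psi](u_1,\dots,u_d)=\frac{(-1)^d\,\partial_{u_1}\cdots\partial_{u_d}\{\psi(y,x'\beta)q(x,y)\}}{q(x,y)},\tag{3.1}$$

where the derivatives act on $x$. Let $\mathrm{He}(u_1,\dots,u_d)=(-1)^d\partial_{u_1}\cdots\partial_{u_d}\phi/\phi$ be the Hermite form. Leibniz's rule and inclusion–exclusion give, with sums over $A\subset\{1,\dots,d\}$,

$$Z[\psi](u_1,\dots,u_d)=\sum_A\Big(\prod_{a\in A}u_a'\beta\Big)\{(-D)^{|A|}\psi\}\,\mathrm{He}(u_a:a\notin A),\tag{3.2}$$

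$$\psi\,\mathrm{He}(u_1,\dots,u_d)=\sum_A\Big(\prod_{a\in A}u_a'\beta\Big)Z[D^{|A|}\psi](u_a:a\notin A).\tag{3.3}$$

We write $Z_i[\psi]$ for (3.1) at observation $i$, regarded as a symmetric tensor with $d$ slots. A derivative integrates to zero, so this tensor has the following property.

(Z) An entry of $Z_i[\psi]$ that has $j$ among its indices has conditional mean zero given $\beta$, $\mathbf y$ and all entries of $X$ other than $x_{ij}$.

A *tree* is either the symbol $B$, called a *terminal*, or an expression $N(\psi;T_1,\dots,T_d)$. The latter consists of a *node* with label $\psi\in\mathcal A$ and $d\ge0$ subtrees. Each node and each terminal has one edge above it, including the root. The size $|T|$ is the number of edges.

Suppose that $T$ has $\nu$ nodes, and assign distinct observations to them. Give each terminal the value $\beta$. Give a node with observation $i$ the vector value $Z_i[\psi](\,\cdot\,,v_1,\dots,v_d)$, where $v_1,\dots,v_d$ are the values of its subtrees. Define $V_T\in\mathbb R^p$ as $n^{-\nu}$ times the sum of the root value over all assignments. In coordinates, each edge carries one predictor index. These statistics may depend on $\beta$.

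Let $\mathcal V$ be the space of finite linear combinations of trees. Extend $V$ linearly and $N(\psi;\cdot)$ multilinearly.

**Lemma 2.** *The limit $\langle U,W\rangle=\lim EV_U'V_W$ exists for all $U,W\in\mathcal V$. Let $\mathcal H$ be the Hilbert space that it generates, with norm $\|\cdot\|$. Then $\|B\|^2=s^2$.*

*Let $x^*$ be a centered linear Gaussian process on $\mathcal H$ with covariance $\langle\cdot,\cdot\rangle$. Put $\eta=x^*(B)$ and draw $y\sim f(\cdot|\eta)$. Define $Z[\psi]$ and $\mathrm{He}$ as above, with $(x^*,B)$ in place of $(x,\beta)$, working in a finite-dimensional subspace that contains $B$ and the arguments. There is a linear map $J$ from the closed span of the variables $Z[\psi](U_1,\dots,U_d)$ into $\mathcal H$ such that*

$$JZ[\psi](U_1,\dots,U_d)=N(\psi;U_1,\dots,U_d),\qquad \langle JF,JF'\rangle=\gamma EFF',\qquad \langle JF,B\rangle=0.\tag{3.4}$$

By (3.2) and (3.4), $N(\psi;\cdot)$ extends continuously to arguments in $\mathcal H$. By (3.3), the domain of $J$ contains each $\psi\in\mathcal A$ multiplied by any polynomial in $x^*$. Define

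$$K(F)=E(eF)B+JF.$$

We next identify two families of elements of $\mathcal H$. The first can be computed from the data. Call a tree *observable* if it has no terminals and its labels depend only on $y$. Define $\hat V_T$ like $V_T$, with each $Z_i[h]$ replaced by $h(y_i)$ times the Hermite tensor at $x_i$. Then $\hat V_T$ is a function of $(X,\mathbf y)$.

**Lemma 3.** *For each observable tree $T$, there is $U_T\in\mathcal V$ with $E|\hat V_T-V_{U_T}|^2\to0$. If $T=N(h;T_1,\dots,T_d)$, then*

$$U_T=K\{h(y)\,\mathrm{He}(U_{T_1},\dots,U_{T_d})\}\quad\text{in }\mathcal H.$$

The second family is asymptotically uncorrelated with model averages. Put

$$\Gamma=B/s^2-N(e)/\gamma=B/s^2-Je/\gamma.$$

For a tree $T$ with one marked terminal, let $T[\Gamma]\in\mathcal V$ be the result of replacing that terminal by $\Gamma$. The case $T=B$ gives $\Gamma$ itself.

**Lemma 4.** *Let $\hat\beta$ be a sequence of estimators with $E|\hat\beta|^2$ bounded.*

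(i) *$EV_{T[\Gamma]}'\hat\beta\to0$ for every marked tree $T$.*

(ii) *If $\hat\beta$ has the form (2.1) and $\kappa_{t+1}\to0$, then $EV_T'\hat\beta\to0$ whenever $|T|\ge t+1$.*

Let $\mathcal O_t$ be the closed span of the $U_T$ with $T$ observable and $|T|\le t$. Let $\mathcal N_\infty$ be the closed span of the $T[\Gamma]$. Let $\mathcal N_t$ be the closed span of $\mathcal N_\infty$ and the trees of size at least $t+1$. The next lemma will be used to show that $B\in\mathcal O_t+\mathcal N_t$.

**Lemma 5.** *Let $u_1,\dots,u_r\in\mathcal H$ be nonzero and orthogonal, with sum $B$. Put $\xi_i=x^*(u_i)$, and let $\rho$ be the joint density of $(y,\xi)$. For a multi-index $a$, let $\mathcal G_a$ be the closed span of the functions $\partial_\xi^a(hP\rho)/\rho$, with $h=h(y)$ bounded and $P=P(\xi)$ a polynomial.*

(i) *$J\mathcal G_a$ lies in the closed span of the elements $N(\psi;\dots)$ whose arguments include $a_i$ copies of $u_i$ for every $i$.*

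(ii) *If $H(y,\xi)\in L^2$ is orthogonal to $\mathcal G_a$, then $\partial_\xi^aH(y,\cdot)=0$ in the sense of distributions, for almost every $y$.*

### 3.3. Proofs of the main results

**Proof of Theorem 1.** We begin with two consequences of the lemmas.

First, let $T$ be observable with $|T|\le t$. Expanding over the edge indices writes $\hat V_T$ as a sum of vectors. Each of them depends on $\mathbf y$ and at most $t$ columns, and is supported on one of these columns. If $\kappa_t=1$, each term can be assigned to a candidate, so $\hat V_T$ has the form (2.1). Lemmas 2 and 3 then give

$$\limsup\zeta_n(\mathcal S)\le\|B-U\|^2\qquad\text{for all }U\in\mathcal O_t.\tag{3.5}$$

Second, suppose that $\kappa_{t+1}\to0$, and take model averages with bounded risk. If $U$ is a finite combination of generators of $\mathcal N_t$, then $EV_U'(\beta-\hat\beta)\to\langle U,B\rangle$ by Lemma 4. The Cauchy–Schwarz inequality and continuity give

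$$\liminf\zeta_n(\mathcal S)\ge\langle U,B\rangle^2/\|U\|^2\qquad\text{for all nonzero }U\in\mathcal N_t.\tag{3.6}$$

The list of all $t$-element sets has $\kappa_t=1$ and $\kappa_{t+1}=0$. Applying Lemma 4 to this list with $\hat\beta=\hat V_T$ shows that $\mathcal O_t\perp\mathcal N_t$.

In view of (3.5) and (3.6), it suffices to construct $B_t$ such that

$$B_t\in\mathcal O_t,\qquad B-B_t\in\mathcal N_t,\qquad\|B-B_t\|^2=R_t.\tag{3.7}$$

Such a $B_t$ is the projection of $B$ on $\mathcal O_t$. Since $|B|=1$, we may take $B_0=0$.

Suppose that (3.7) holds for all indices below $t$. Put $u_i=B_i-B_{i-1}$ for $i<t$, and $u_t=B-B_{t-1}$. The spaces $\mathcal O_i$ increase and the spaces $\mathcal N_i$ decrease. Hence the $u_i$ are orthogonal, they sum to $B$, and

$$u_i\in\mathcal O_i\quad(i<t),\qquad u_i\in\mathcal N_{i-1}\quad(i\le t).\tag{3.8}$$

The variables $x^*(u_1),\dots,x^*(u_t)$ have the law of $\xi_1,\dots,\xi_{t-1},\bar\xi_t$ in Section 2. We use them to define $\mathcal P_t$ and $F_t$, and we set

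$$B_t=(R_t/\gamma)K(F_t).$$

The space $\mathcal P_t$ is the closed span of the variables $h(y)\mathrm{He}(u_{i_1},\dots,u_{i_d})$ with $i_1+\dots+i_d\le t-1$. By (3.8), Lemma 3 and continuity, $K$ maps each of them into $\mathcal O_t$. Thus $B_t\in\mathcal O_t$.

Since $EeF_t=I_t$, equation (2.3) gives

$$B-B_t=R_t\Big(\frac B{s^2}-\frac{JF_t}\gamma\Big)=R_t\Big(\Gamma+\frac{J(e-F_t)}\gamma\Big).\tag{3.9}$$

By (3.4), the squared norm of this vector is $R_t^2(1/s^2+I_t/\gamma)=R_t$. It remains to show that $J(e-F_t)\in\mathcal N_t$.

Call a multi-index $a=(a_1,\dots,a_t)$ *large* if $\sum_i ia_i\ge t$. For large $a$, consider one of the elements in Lemma 5(i). By (3.8), each prescribed argument $u_i$ can be approximated by combinations of trees of size at least $i$ and of trees containing $\Gamma$. Approximate the other arguments by elements of $\mathcal V$, and expand. Every resulting term either contains $\Gamma$ or has size at least $1+\sum_i ia_i\ge t+1$. Therefore $J\mathcal G_a\subset\mathcal N_t$.

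Now let $H$ be orthogonal to $\mathcal G_a$ for every large $a$. By Lemma 5(ii), for almost every $y$, the function $H(y,\cdot)$ is a polynomial with no large exponent. Restricting to the values of $y$ at which its coefficients are bounded by a constant, and letting the constant grow, shows that $H\in\mathcal P_t$. Taking orthogonal complements, we see that $e-F_t$ lies in the closed span of the $\mathcal G_a$ with $a$ large. Hence $J(e-F_t)\in\mathcal N_t$, which proves (3.7). □

For $0<r\le s^2$, let $\eta$ be the sum of independent variables $\omega\sim N(0,s^2-r)$ and $\bar\xi\sim N(0,r)$. Put $\mathcal I(r)=E\{E(e|y,\omega)^2\}$.

**Lemma 6.** *The function $r\mathcal I(r)$ is nondecreasing.*

**Proof of Theorem 2.** By Lemma 6, $\Phi(r)=r/s^2+r\mathcal I(r)/\gamma$ is strictly increasing. Realize all stages of (2.3) on one probability space, with $\eta=\sum_{i\ge1}\xi_i+\bar\xi$ and $\operatorname{Var}\bar\xi=R_\infty$. The union of the $\mathcal P_t$ is dense in $L^2(y,\xi_1,\xi_2,\dots)$, because the $\xi_i$ have Gaussian tails. Hence $I_t\to\mathcal I(R_\infty)$, and $\Phi(R_\infty)=1$. By Theorem 1(ii), the upper limit of the Bayes risk is at most $R_\infty$.

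Let $u$ be the projection of $B$ on $\mathcal N_\infty$, and put $r=\|u\|^2$. We have $r>0$ because $\langle\Gamma,B\rangle=1$. Lemma 4(i) applies to all estimators. As in (3.6), the lower limit of the Bayes risk is therefore at least $r$.

Apply Lemma 5 to the pair $(B-u,u)$ with $a=(0,1)$, omitting $B-u$ if it is zero. Put $\omega=x^*(B-u)$. Part (ii) shows that $e-E(e|y,\omega)\in\mathcal G_a$, and part (i) shows that $J\mathcal G_a\subset\mathcal N_\infty$. As in (3.9), it follows that

$$U=B/s^2-JE(e|y,\omega)/\gamma\in\mathcal N_\infty.$$

Thus $r\ge\langle U,B\rangle^2/\|U\|^2=\{1/s^2+\mathcal I(r)/\gamma\}^{-1}$. This says that $\Phi(r)\ge1$, and so $r\ge R_\infty$. □

## 4. Maximum likelihood candidates and the sign of the weights

In this section, the family is normal with unit variance or logistic. Let $\hat\beta_S$ be the maximum likelihood estimator based on the predictors in $S$, and put

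$$L(\mathbf w)=\Big|\sum_k w_k\hat\beta_{S_k}-\beta\Big|^2.$$

Define

$$\mathbf y^\circ=\frac{\mathbf y-b'(0)\mathbf 1}{b''(0)},\qquad z=\frac{X'\mathbf y^\circ}n,\qquad \tau(u)=\frac{b'(u)-b'(0)}{b''(0)}.$$

The entries of $z$ are the marginal scores. We now allow the list to be any function of $z$. This covers the grouping step of Ando and Li (2017) when the predictors are ranked by $|z_j|$.

### 4.1. Nonnegative weights

**Theorem 3.** *Assume (E2) and (E3), with the normal or logistic family. Let the list be a function of $z$, with $|S_k|\le p_*=o(p)$. With probability tending to one, all the $\hat\beta_{S_k}$ exist. Moreover:*

(i) *$L(\mathbf w)=R_0+o_p(1)$ uniformly over nonnegative weights that sum to one.*

(ii) *If $M=o(p)$, then $\inf_{\mathbf w\ge0}L(\mathbf w)\ge R_1-o_p(1)$. If the candidates are also disjoint, the same holds for the infimum over $\mathbb R^M$.*

(iii) *If the candidates partition the predictors, a suitable common positive weight gives $L(\mathbf w)=R_1+o_p(1)$.*

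The infimum in (ii) is taken with knowledge of $\beta$ and the data. The bound therefore applies to cross-validation and to every other rule for choosing the weights. The proof identifies $R_1$ as the limiting loss of the best multiple of $z$.

### 4.2. Negative weights

Divide the predictors into $m$ nonrandom blocks whose sizes differ by at most one. Take as candidates the blocks and the unions of two blocks, so that $M=m(m+1)/2$.

Let $h_S$ be the least squares fit of $\mathbf y^\circ$ on $X_S$. Let $\lambda_S$ solve $h_S'\tau(\lambda_Sh_S)=|h_S|^2$, where $\tau$ acts on each coordinate. In the normal case, $\lambda_S=1$. Put

$$\theta_1=1-R_2/s^2,\qquad\theta_2=\theta_1(1-R_1/s^2),$$

and, with $\eta\sim N(0,s^2)$,

$$w_S=\frac{b''(0)}{\lambda_S\,Eb''(\eta)}\times\begin{cases}\theta_2,&S\text{ a union of two blocks},\\ \theta_1-(m-1)\theta_2,&S\text{ a single block}.\end{cases}\tag{4.1}$$

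**Theorem 4.** *Assume (E2) and (E3), with the normal or logistic family. If $m\to\infty$ sufficiently slowly, the weights (4.1) are defined with probability tending to one, and*

$$L(\mathbf w)\le R_2+o_p(1).$$

**Remark 4.** For the same list, Theorem 3 shows that all nonnegative weights have loss at least $R_1-o_p(1)$. Negative weights thus give a strict improvement, although the predictors are independent. The list has $\kappa_2=1$ and $\kappa_3\to0$, so $R_2$ is also its limiting oracle risk over all fitting methods. By repeating candidates, the weights can be placed in the cube $[-1,1]^M$ considered by Ando and Li (2017), with $M=O(m^2)$.

## 5. Conclusion

Under (E1)–(E3), the best risk of an average of small models is governed by which sets of predictors are fitted together. Covering all sets of size $t$, but a vanishing proportion of those of size $t+1$, gives exactly $R_t$. For small linear and logistic maximum likelihood fits, convex weights give $R_0$, nonnegative weights give $R_1$, and negative weights on overlapping candidates can give $R_2$.

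The results do not cover correlated predictors, sparse coefficients or $p/n\to\infty$. Beyond the first step, the lower bound does not cover lists or weights chosen from the full data. The estimators that attain $R_t$ in Theorem 1 are polynomial statistics, and we have not determined whether maximum likelihood candidates attain the steps with $t\ge3$.

## Appendix

**Proof of Lemma 1.** Since $Eey=Eb''(\eta)>0$, we have $I_1>0$ and $R_1<R_0$. Suppose that $v=R_{t-1}-R_t>0$. Write $\bar\xi_t=\xi_t+\bar\xi_{t+1}$, so that $\mathcal P_t\subset\mathcal P_{t+1}$ and $\xi_t\in\mathcal P_{t+1}$. Gaussian integration by parts in $\xi_t$ gives $EF\xi_t=vEFe$ for $F\in\mathcal P_t$. Also, $Ee\xi_t=0$. Hence $E(e-F_t)\xi_t=-vI_t\ne0$, which implies $I_{t+1}>I_t$. Finally, $I_t\le Ee^2$ gives $R_\infty>0$. □

The proofs of Lemmas 2–4 use the following bound.

**Lemma A.** *Fix labels $\psi_1,\dots,\psi_\nu\in\mathcal A$ and tensor orders $d_1,\dots,d_\nu\ge1$. For every array $a$, which may depend on $\beta$,*

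$$E\Big[\Big(\sum_{i_1,\dots,i_\nu\ \mathrm{distinct}}a\cdot\big(Z_{i_1}[\psi_1]\otimes\dots\otimes Z_{i_\nu}[\psi_\nu]\big)\Big)^2\,\Big|\,\beta\Big]\le Ce^{C|\beta|^2}n^\nu|a|^2.$$

*Scalar factors $\psi(y_i,x_i'\beta)-E(\psi|\beta)$ are also allowed.*

*Proof.* Each conditional moment of a function in $\mathcal A$ is at most $Ce^{C|\beta|^2}$. Also, $E(a\cdot\mathrm{He})^4\le C|a|^4$, by the equivalence of moments of Gaussian polynomials of fixed degree. Thus (3.2) and the Cauchy–Schwarz inequality give $E\{(a\cdot Z_i[\psi])^2|\beta\}\le Ce^{C|\beta|^2}|a|^2$.

For distinct observations, the second-moment operator of the product is the tensor product of the individual operators. It therefore obeys a bound of the same form. All factors have mean zero given $\beta$, so terms with different sets $\{i_1,\dots,i_\nu\}$ are orthogonal. Each set has $\nu!$ orderings. □

We use repeatedly that $|\beta|^2\to s^2$ in every $L^k$ and that $Ee^{C|\beta|^2}$ is bounded for large $p$. When Lemma A is applied to a tree and summed over the root coordinate, a terminal edge contributes the factor $|\beta|^2$ to $|a|^2$. Every other edge contributes the factor $p$. In particular, $E|V_T|^2=O(1)$.

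**Proof of Lemma 2.** If $T$ has a node, then $E(V_T|\beta)=0$, so $\langle T,B\rangle=0$. Clearly $\|B\|^2=s^2$. By (3.1),

$$Z[\psi](\beta,u_2,\dots,u_d)=Z[\eta\psi-|\beta|^2D\psi](u_2,\dots,u_d).$$

A terminal can therefore be absorbed into its parent by changing the label to $\eta\psi-s^2D\psi$. By Lemma A, the error tends to zero in $L^2$. The same identity holds exactly for $(x^*,B)$. It is thus enough to treat trees without terminals.

Let $\Pi=\beta\beta'/|\beta|^2$, and insert $I=\Pi+\Pi^\perp$ on each edge. If some edge carries $\Pi$, its factor $p$ in Lemma A becomes $1$, and the term has second moment $O(1/p)$. If all edges carry $\Pi^\perp$, then (3.2) reduces each node to $\psi(y_i,x_i'\beta)$ times the Hermite tensor of $\Pi^\perp x_i$. Given $\beta$, this vector is standard normal in dimension $p-1$ and is independent of $(y_i,x_i'\beta)$.

Consider the expected inner product of two such statistics. It vanishes unless the trees have the same number $\nu$ of nodes. By Hermite orthogonality, it is a sum over the matchings of the nodes of the two trees and of the slots of matched nodes. A matching contributes

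$$\{1+o(1)\}\,n^{-\nu}(p-1)^{\ell}\prod_vE(\psi_v\chi_{v'}|\beta),$$

where $\psi_v,\chi_{v'}$ are matched labels and $\ell$ is the number of closed loops of indices. Each loop uses at least one of the $\nu$ edges of the first tree. Hence $\ell\le\nu$, with equality exactly when the matching is an isomorphism of rooted trees. The limit is $\gamma^\nu\sum\prod_vE\psi_v\chi_{v'}$, summed over these isomorphisms. This proves existence. It also shows that

$$\langle N(\psi;T_1,\dots,T_d),N(\chi;T_1',\dots,T_d')\rangle=\gamma E(\psi\chi)\sum_{\pi}\prod_a\langle T_a,T'_{\pi(a)}\rangle,\tag{A.1}$$

where $\pi$ runs over permutations, and that roots with different numbers of subtrees give zero.

The subtrees in (A.1) are orthogonal to $B$. Consequently, $Z[\psi](T_1,\dots,T_d)=\psi\,\mathrm{He}(T_1,\dots,T_d)$, and the two factors are independent. By Hermite orthogonality, the right side of (A.1) equals $\gamma E\{Z[\psi](T_1,\dots,T_d)Z[\chi](T_1',\dots,T_d')\}$, and different orders again give zero. So $J/\sqrt\gamma$ is a well-defined isometry, and it extends to the closure. □

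**Proof of Lemma 3.** Expand each node of $\hat V_T$ by (3.3), so that each slot either belongs to a tensor $Z$ or carries $\beta$. When all slots of a node carry $\beta$, split the remaining scalar into its conditional mean and a centered part. Call the node *constant* if the conditional mean is chosen, and *random* in all other cases.

Consider a term with $\nu'$ random nodes. Summing over the observations at the constant nodes leaves the normalization $\{1+o(1)\}n^{-\nu'}$. By Lemma A, the second moment of the term is $O(n^{-\nu'}p^{\ell})$, where $\ell$ counts the edges with no $\beta$ at either end. Each such edge lies directly above a different random node. The term is therefore negligible unless the edge above every random node is of this kind.

In a surviving term, the parent of a random node is random, and all descendants of a constant node are constant. We may replace $|\beta|^2$ and the conditional means by their limits. The surviving terms then sum to $V_{U_T}$, where

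$$U_T=\alpha_TB+\sum_{A\subset\{1,\dots,d\}}\Big(\prod_{a\in A}s^2\alpha_{T_a}\Big)N\big(D^{|A|}h;\,U_{T_a}:a\notin A\big),\qquad \alpha_T=E(D^{d+1}h)\prod_{a=1}^ds^2\alpha_{T_a}.$$

Note that $s^2\alpha_{T_a}=\langle U_{T_a},B\rangle$. By (3.3), the sum over $A$ is $JF$ for $F=h\,\mathrm{He}(U_{T_1},\dots,U_{T_d})$. Applying (3.3) to $eh=Dh$ and taking expectations gives $EeF=\alpha_T$. Thus $U_T=K(F)$. □

**Proof of Lemma 4.** (i) Let $T$ have $\nu$ nodes. Removing the marked terminal writes $V_T=Y\beta$ for a $p\times p$ matrix $Y$. Let $\pi$ be the joint density of $(\beta,X,\mathbf y)$, and define

$$Q_j=-\frac1{p\pi}\sum_{l=1}^p\frac{\partial(\pi Y_{jl})}{\partial\beta_l}.$$

For fixed data, $\pi Y$ has Gaussian decay in $\beta$. Hence $E(Q|X,\mathbf y)=0$, and it suffices to show that $E|Q-V_{T[\Gamma]}|^2\to0$. For each assignment of observations, the derivative acts in one of four places.

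1. *On the prior.* This gives $V_T/s^2$.

2. *On the density of an unassigned observation $i$.* This inserts $-x_ie_i/p$ at the marked edge, where $e_i=y_i-b'(x_i'\beta)$. We have $x_ie_i=Z_i[e]+\beta(De)_i$. The first part gives $-n/p$ times the statistic of the tree in which $N(e)$ replaces the marked terminal. In the second part, $De=e^2-b''$ has conditional mean zero. By Lemma A, its contribution has second moment $O(n/p^2)$.

3. *On an assigned observation, together with its tensor.* We have
$$\nabla_\beta(\psi q)=x(D\psi)q=-\nabla_x\{(D\psi)q\}+\beta(D^2\psi)q.$$
The first part adds a slot to that node and attaches the marked edge to it. There are then $\nu$ nodes and $\nu+1$ edges that contribute a factor $p$. By Lemma A, the second moment is $O(p^{-2}n^{-\nu}p^{\nu+1})=O(1/p)$. The second part gives $-1/p$ times a tree statistic.

4. *On another terminal.* This joins the edge of that terminal to the marked edge. The count is the same as in case 3, and the second moment is $O(1/p)$.

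Since $n/p\to1/\gamma$, the main terms in cases 1 and 2 sum to $V_{T[\Gamma]}+o(1)$ in $L^2$.

(ii) Suppose that $T$ has $\nu\ge1$ nodes and $\ell$ terminals. Split $V_T=V^{\rm in}+V^{\rm out}$, according to whether the set of edge indices is contained in some candidate.

Fix $k$. Each monomial in $V^{\rm out}$ has an index $j\notin S_k$. This index occurs in some factor $Z_i[\psi]$. Neither the other factors nor $\hat\beta_k$ involve $x_{ij}$. By (Z), the monomial is orthogonal to $\hat\beta_k$. Thus $E(V^{\rm out})'\hat\beta=0$ exactly, whatever the weights are.

Since $|T|\ge t+1$, the index tuples in $V^{\rm in}$ form a proportion at most $\kappa_{t+1}+O(1/p)$ of all $p^{\nu+\ell}$ tuples. Hölder's inequality gives $Ee^{C|\beta|^2}\beta_{j_1}^2\cdots\beta_{j_\ell}^2\le Cp^{-\ell}$. By Lemma A,

$$E|V^{\rm in}|^2\le C(\kappa_{t+1}+1/p)\to0.$$

If $T=B$, then $t=0$. In that case $\hat\beta$ is supported on a fixed set of $o(p)$ coordinates, and the claim is immediate. □

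**Proof of Lemma 5.** By (3.3), $hP$ is a linear combination of variables $Z[\psi](w_1,\dots,w_d)$ with $w_l\in\{u_1,\dots,u_r\}$. The derivative along $u_i$ is $\|u_i\|^2\partial_{\xi_i}$. By (3.1), the operation $G\mapsto\partial_\xi^a(G\rho)/\rho$ appends $a_i$ copies of each $u_i$ to the arguments, up to a constant factor. Now (3.4) proves (i).

For (ii), we have, for almost every $y$, that $\int H\,\partial^a_\xi(P\rho)\,d\xi=0$ for all polynomials $P$. For fixed $y$, the density $\rho$ has Gaussian tails, and each ratio $\partial^{a'}\rho/\rho$ grows at most exponentially. By dominated convergence, the identity extends from the Taylor polynomials of $P(\xi)=\exp(\mathrm i\theta'\xi)$ to this function itself. Let $\chi$ be smooth with compact support. Integrating in $\theta$ against the Fourier transform of $\chi/\rho$ gives $\int H\,\partial^a\chi\,d\xi=0$. □

**Proof of Lemma 6.** We use the inequality of Brascamp and Lieb (1976): under a density on $\mathbb R$ proportional to $e^{-W}$ with $W''>0$, one has $\operatorname{Var}g\le E(g'^2/W'')$.

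Let $p_r(y|\omega)=Ef(y|\omega+\bar\xi)$. Then $g_r=\partial_\omega\log p_r$ equals $E(e|y,\omega)$. Put

$$c_r=-\partial_\omega g_r=1/r-\operatorname{Var}(\eta|y,\omega)/r^2.$$

Since $b$ is convex, the inequality gives $0\le c_r\le1/r$. The information identity gives $Ec_r=\mathcal I(r)$.

Let $r'<r$ and $v=r-r'$. Obtain $\omega'$ by adding to $\omega$ an independent $N(0,v)$ part of $\bar\xi$. Given $(y,\omega)$, the negative log density of $\omega'$ has second derivative $1/v+c_{r'}$. Therefore

$$\mathcal I(r')-\mathcal I(r)=E\operatorname{Var}(g_{r'}|y,\omega)\le E\frac{c_{r'}^2}{1/v+c_{r'}}\le\frac vr\,\mathcal I(r').$$

This rearranges to $r'\mathcal I(r')\le r\mathcal I(r)$. □

For the last two proofs, write $G=X'X/n$. We use two standard facts. They follow from Gaussian singular value bounds with a union bound, and from the law of large numbers; see Vershynin (2018), Chapters 3 and 4. For fixed $\varepsilon\in(0,1)$, the following hold with probability tending to one.

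(F1) The operator norms of $G_{SS}-I$ for $|S|\le\varepsilon p$, and of all submatrices of $X/\sqrt n$ with at most $\varepsilon n$ rows and $\varepsilon p$ columns, are at most $C\{\varepsilon\log(2/\varepsilon)\}^{1/2}$.

(F2) A uniformly distributed unit vector has squared norm at most $C\varepsilon\log(2/\varepsilon)$ on every set of at most $\varepsilon p$ coordinates. On every set of at least $\varepsilon p$ coordinates, its squared norm is at least a positive constant depending on $\varepsilon$.

The law of $(\beta,z)$ is invariant under simultaneous rotations, so (F2) applies to the direction of $z$.

**Proof of Theorem 3.** Let $\beta^\perp$ be the component of $\beta$ orthogonal to $z$. The vector $z$ is a positive multiple of $\tilde z=X'\tilde{\mathbf y}/n$. Decomposing the rows of $X$ along $\beta$ gives $\beta'\tilde z\to s^2$ and $|\tilde z|^2\to s^2+\gamma(s^2+\sigma^2)$ in probability. By (2.4),

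$$|\beta^\perp|^2\to R_1.\tag{A.2}$$

The normalized score of model $S$ is $\Psi_S(v)=z_S-X_S'\tau(X_Sv)/n$, and $|\tau(u)-u|\le\min(|u|,|u|^3)$. Suppose that $|v|\le\varepsilon_n\to0$. At most $2n\varepsilon_n$ rows have $|x_i'v|>\sqrt{\varepsilon_n}$, and on the other rows $|\tau(x_i'v)-x_i'v|\le\varepsilon_n|x_i'v|$. By (F1), $\Psi_S(v)=z_S-v+o_p(|v|)$, uniformly in $v$ and $|S|\le p_*$.

By (F2), $\max_{|S|\le p_*}|z_S|=o_p(1)$. Hence, for some $\delta\to0$, the score points inward on the sphere $|v-z_S|=\delta|z_S|$. By concavity, with probability tending to one,

$$|\hat\beta_S-z_S|\le\delta|z_S|\qquad\text{for all }|S|\le p_*.\tag{A.3}$$

This proves existence and (i). For a partition, (A.3) gives $\sum_k\hat\beta_{S_k}=z+o_p(1)$. Together with (A.2), this proves (iii).

For (ii), it suffices to consider weights with $L(\mathbf w)\le R_1$, for which the average $\hat\beta$ is bounded. By (A.2) and the Cauchy–Schwarz inequality, it is enough to show that $\hat\beta'\beta^\perp\to0$ uniformly over these weights.

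Put $d_j=\sum_{k:j\in S_k}w_k$ and $W=\operatorname{diag}(d_j)$, and write $\hat\beta=Wz+r$. For nonnegative weights, (A.3) and the Cauchy–Schwarz inequality give

$$\sum_{j:d_j>0}r_j^2/d_j\le\sum_kw_k|\hat\beta_{S_k}-z_{S_k}|^2\le\delta^2z'Wz.$$

It follows that $z'\hat\beta\ge(1-\delta)z'Wz$, and so $z'Wz\le C$. Fix $\Lambda>0$ and let $A=\{j:d_j\le\Lambda\}$. We treat the three parts of $\hat\beta=\hat\beta_{A^c}+r_A+(Wz)_A$ in turn.

First, $|z_{A^c}|^2\le C/\Lambda$. By (F2), $|A^c|/p$ is small when $\Lambda$ is large, and hence so is $|\beta^\perp_{A^c}|$. Second, $|r_A|^2\le C\Lambda\delta^2\to0$.

Third, $|(Wz)_A|^2\le C\Lambda$. The set $A$ is determined by the signs of $p$ affine functions on $\mathbb R^M$, so it takes $e^{o(p)}$ values. For each value, $(Wz)_A$ lies in a subspace of dimension at most $M$ that is determined by $z$. Given $z$, the direction of $\beta^\perp$ is uniform in $z^\perp$. Its projection on one such subspace exceeds a fixed positive number with probability exponentially small in $p$. A union bound gives $(Wz)_A'\beta^\perp\to0$ uniformly. Letting $\Lambda\to\infty$ proves the first claim in (ii).

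For disjoint candidates and real weights, (A.3) gives $|r|\le\delta|Wz|$. The vector $Wz$ lies in a single subspace of dimension at most $M$ determined by $z$, and the conclusion follows in the same way. □

**Proof of Theorem 4.** Fix a large $m$. All bounds below hold with probability tending to one, with constants that do not depend on $m$. A diagonal argument then allows $m\to\infty$ slowly.

Put $A=G-I$, $v_S=G_{SS}^{-1}z_S$ and $\boldsymbol\eta=X\beta$. Let $H_S$ be the projection on the columns of $X_S$. For each candidate, the operator norm of $A_{SS}$ is $O(m^{-1/2})$. The vectors $z$ and $G\beta$ are bounded and have uniform directions. Hence $|z_S|$, $|H_S\mathbf y^\circ|/\sqrt n$ and $|H_S\boldsymbol\eta|/\sqrt n$ are also $O(m^{-1/2})$.

*Step 1: Reduction to least squares.* We show that

$$|\hat\beta_S/\lambda_S-v_S|=O(m^{-2}).\tag{A.4}$$

Only the logistic case needs proof. Write $h=h_S=X_Sv_S$. Given $(\beta,\boldsymbol\eta,\mathbf y)$, the law of $X$ is invariant under the rotations of $\mathbb R^n$ that fix $\boldsymbol\eta$ and $\mathbf y^\circ$. We may therefore represent $h$ as a combination of $\boldsymbol\eta$, $\mathbf y^\circ$ and an independent standard normal vector. These three vectors have a nonsingular limiting Gram matrix after division by $\sqrt n$, so the coefficients are $O(|h|/\sqrt n)$. Hence $n^{-1}\sum_ih_i^{2j}\le C(|h|^2/n)^j$ for $j=2,3$.

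It follows that $\lambda_S$ exists and equals $1+O(1/m)$. Moreover, $r=h-\tau(\lambda_Sh)$ satisfies

$$r'h=0,\qquad|r|=O(\sqrt n\,m^{-3/2}),\qquad\Psi_S(\lambda_Sv_S)=X_S'r/n.$$

Split $r=r_1+r_2$, with $r_1$ in $\mathcal E=\operatorname{span}(\boldsymbol\eta,\mathbf y^\circ,h)$ and $r_2\perp\mathcal E$. Since $r_1\perp h$, we have $r_1=(I-P_h)a$ for some $a\in\operatorname{span}(\boldsymbol\eta,\mathbf y^\circ)$, where $P_h$ projects on $h$. As $P_h\le H_S$, we obtain $|H_Sr_1|\le|H_Sa|\le Cm^{-1/2}|a|$ and $|a|\le2|r_1|$.

Now condition also on $h$. This fixes $r$, and the law of $H_S$ remains invariant under the rotations that fix $\mathcal E$. Thus $|H_Sr_2|^2\le\{|S|/(n-3)+o_p(1)\}|r_2|^2$.

Together, these bounds give $|\Psi_S(\lambda_Sv_S)|=O(m^{-2})$. At most $2n|v|^2$ rows have $|x_i'v|>1$. By (F1), $-\nabla\Psi_S\ge\tau'(1)I/2$ on a ball of fixed radius about zero. This proves (A.4).

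*Step 2: Expansion of the average.* For blocks $a\ne b$, put $\Delta_{ab}=v_{a\cup b}-v_a-v_b$. The expansion $v_S=(I-A_{SS}+A_{SS}^2)z_S+O(m^{-2})$ shows that the part of $\Delta_{ab}$ in block $a$ is

$$-A_{ab}z_b+A_{ab}A_{ba}z_a+A_{aa}A_{ab}z_b+A_{ab}A_{bb}z_b+O(m^{-2}).$$

Each block belongs to $m-1$ pairs. The remainders, and likewise the errors in (A.4), therefore sum to a vector of norm $O(m^{-1/2})$. The matrix $A$ has bounded operator norm, and its block-diagonal part has norm $O(m^{-1/2})$. So the first terms sum to $-Az+O(m^{-1/2})$, and the third and fourth terms sum to $O(m^{-1/2})$.

For the second terms, $\sum_{b\ne a}A_{ab}A_{ba}=X_a'QX_a/n$ with $Q=X_{a^c}X_{a^c}'/n$. The matrix $Q$ is independent of $X_a$, has bounded norm, and satisfies $\operatorname{tr}Q/n\to\gamma(1-1/m)$. Concentration of Gaussian quadratic forms and a net on the unit sphere give $X_a'QX_a/n=\gamma I+O(m^{-1/2})$ in operator norm. Thus

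$$\sum_av_a=z+O(m^{-1/2}),\qquad\sum_{a<b}\Delta_{ab}=-(A-\gamma I)z+O(m^{-1/2}).$$

The average with weights (4.1) is therefore within $O(m^{-1/2})$ of

$$\tilde\beta=\theta_1\tilde z-\theta_2(A-\gamma I)\tilde z.$$

*Step 3: The loss of $\tilde\beta$.* The observable trees $T_1=N(\tilde y)$ and $T_2=N(1;T_1)$ have $\hat V_{T_1}=\tilde z$ and

$$\hat V_{T_2}=n^{-2}\sum_{i\ne l}(x_ix_i'-I)x_l\tilde y_l=(A-\gamma I)\tilde z+o_p(1),$$

because $\max_i\big||x_i|^2/n-\gamma\big|\to0$ in probability. By (2.4) and Lemma 3, $B_2=\theta_1U_{T_1}-\theta_2U_{T_2}$. Hence the risk of $\theta_1\hat V_{T_1}-\theta_2\hat V_{T_2}$ tends to $R_2$.

Finally, $|\tilde\beta-\beta|^2$ is a fixed linear combination of $|\beta|^2$ and of forms $a'(XX'/n)^j\bar a/n$ with $a,\bar a\in\{\boldsymbol\eta,\tilde{\mathbf y}\}$. The matrix $XX'$ is the sum of $\boldsymbol\eta\boldsymbol\eta'/|\beta|^2$ and a Wishart matrix independent of $(\beta,\boldsymbol\eta,\mathbf y)$. By rotation invariance and the convergence of normalized Wishart traces, these forms converge in probability to constants. The loss of $\tilde\beta$ thus converges in probability to a constant, which is at most $R_2$ by Fatou's lemma. □
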